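# Trading Time for Peak Cost in Temporally Repeated Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak cost of a flow over time measures how many reusable resources, such as vehicles or staff, it occupies at its busiest moment. Anapolska et al. showed that temporally repeated flows can have an arbitrarily larger peak cost than general flows with the same time horizon $T$. We ask how much of this loss is recovered if the temporally repeated flow may finish $\Delta$ time units late.

We answer the question for fractional flows with one source, one sink and integer data. We compute in polynomial time a temporally repeated flow with horizon $T+\Delta$ whose peak cost is at most $(T-1)/(\Delta+1)$ times the optimum over all flows with horizon $T$. For all $T\ge 9$ and $\Delta\ge0$, some series-parallel network requires a factor of at least $(T-8)/(\Delta+1)$. The worst-case ratio for $\Delta=\varepsilon T$ is therefore exactly $1/\varepsilon$. For unit costs, we determine the exact worst-case ratio against flows without intermediate storage. It is $(3-2\sqrt2)/\varepsilon+O(1)$ for small $\varepsilon$ and reaches one at $\varepsilon=1/2$; storage raises it by at most one. Finally, extra time can do harm. For $\varepsilon<1$, it can raise the optimal peak cost of temporally repeated flows by a factor arbitrarily close to $(3-\varepsilon)/(1+\varepsilon)$, and by no more.

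## 1 Introduction

A temporally repeated flow selects some source–sink paths and feeds each of them at a constant rate for as long as the deadline permits. Such plans are easy to describe and to execute, and by a theorem of Ford and Fulkerson [7] they deliver as much as any other flow over time.

Anapolska et al. [1] recently proposed to judge a flow over time by its *peak cost*, the largest cost-weighted amount of flow that is under way at one moment. Under this objective, simple plans are expensive. In their example [1, Lemma 5], the best temporally repeated flow needs $T/2-1$ times the resources of a general flow, where $T$ is the time horizon.

That example is fragile. With one additional time unit, its whole demand fits on a path of cost zero. Since a planner can often negotiate a deadline, this suggests the following question.

> *If a temporally repeated flow may finish $\Delta$ time units late, how does its peak cost compare with that of the best flow that finishes on time?*

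It is not clear in advance that a delay of, say, ten per cent gives any bounded ratio. It is not even clear that a delay helps. A longer horizon keeps every path in use for longer, so expensive phases that used to be disjoint may start to overlap. We determine the worst case of both effects.

### 1.1 Related work

**Peak costs.** Anapolska et al. [1] prove that finding an integral temporally repeated flow of minimum peak cost is strongly NP-hard. They solve the fractional problem on acyclic unit-cost networks and for *long* horizons, which are at least twice the length of every source–sink path. They compare repeated and general flows only at equal horizons. Limits on the amount of flow present on individual arcs are studied by Melkonian [13] and by Dressler and Skutella [3].

**Flows over time with costs.** For the total cost, Klinz and Woeginger [10] show that the general problem is NP-hard and that temporally repeated flows are suboptimal. Kamiyama [9] proves PP-hardness in a fixed graph. Temporally repeated flows are also suboptimal under uncertain transit times [8] and in networks with losses [2].

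**Extended horizons.** The work closest to ours is that of Fleischer and Skutella [5]. They average a flow over its horizon and repeat the resulting static flow, which preserves value and total cost if the horizon is doubled. Köhler and Skutella [11] argue similarly for load-dependent transit times. Applied to peak costs, this averaging gives the ratio $T/\Delta$ for $\Delta\ge T$. For $\Delta<T$ it can violate the capacities.

Our general upper bound uses a second idea from [5], namely smoothing a flow over a short sliding window. We combine it with the theorem of Ford and Fulkerson in a network with reduced capacities.

### 1.2 Our contribution

All results concern fractional flows with a single source and a single sink. We define the relevant ratios in Section 2.

In Section 3 we show that, for $T\ge9$ and every $\Delta\geq 0$, the worst-case ratio between repeated and general flows lies between $(T-8)/(\Delta+1)$ and $(T-1)/(\Delta+1)$. For $\Delta=0$, this improves the lower bound $T/2-1$ of [1] and determines the gap up to an additive constant. For $\Delta=\varepsilon T$, it gives the exact ratio $1/\varepsilon$. The upper bound is achieved by one static linear programme. The lower bound holds on series-parallel networks, and it persists up to an additive constant for long horizons.

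Section 4 treats unit costs. Against flows without storage, the exact ratio is

$$
\varphi(\varepsilon)=
\begin{cases}
\max\left\{\dfrac{(\sqrt2-\sqrt{1-\varepsilon})^2}{\varepsilon},\ \dfrac{2}{1+2\varepsilon}\right\}, & 0<\varepsilon\le \tfrac12,\\[2ex]
\min\{1,\ 1/\varepsilon\}, & \varepsilon\ge\tfrac12 .
\end{cases}
\tag{1}
$$

Thus a 50% longer horizon always suffices to match such flows, whereas arbitrary costs require 100%. Against flows with storage, we determine the unit-cost ratio up to an additive one.

In Section 5 we compare temporally repeated flows with each other. Their optimal peak cost is not monotone in the horizon: a slightly later deadline can almost triple it. Section 6 lists open questions.

## 2 Preliminaries and definitions

We first fix the model and recall two classical theorems. We then define the ratios under study.

### 2.1 Notation and preliminaries

A *network* consists of a digraph $G=(V,A)$ with $m$ arcs, a source $s$ without incoming arcs, and a sink $t$ without outgoing arcs. Each arc $a$ has a positive integer capacity $u_a$, a positive integer transit time $\tau_a$, and a non-negative integer cost $c_a$. The *length* of a path $p$ is $\tau(p)=\sum_{a\in p}\tau_a$.

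For a static $s$-$t$ flow $x$, we write $|x|$ for its value and set $\tau(x)=\sum_a\tau_ax_a$. The flow is *feasible* if $x\le u$. We write $r^+=\max\{r,0\}$.

**Definition 1** (*Flow over time*). A flow over time $f$ with horizon $T$ consists of measurable inflow rates $f_a\colon\mathbb R\to[0,u_a]$ that vanish outside $[0,T-\tau_a)$. At each node $v\notin\{s,t\}$, the stored amount

$$
\sum_{a\in\delta^-(v)}\int_0^{\theta-\tau_a}f_a(\xi)\,d\xi-\sum_{a\in\delta^+(v)}\int_0^{\theta}f_a(\xi)\,d\xi
$$

is non-negative for all $\theta$ and zero for $\theta=T$. The flow is *storage-free* if this amount is always zero.

The arc totals $F_a=\int f_a$ form a static flow $F$, and the *value* of $f$ is $|f|=|F|$.

**Definition 2** (*Peak cost* [1]). The cost of $f$ at time $\theta$ and its peak cost are

$$
c(f,\theta)=\sum_{a\in A}c_a\int_{\theta-\tau_a}^{\theta}f_a(\xi)\,d\xi,
\qquad c^{\max}(f)=\max_\theta c(f,\theta).
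$$

**Definition 3** (*Temporally repeated flow*). Let $y$ assign non-negative rates to the $s$-$t$ paths of length at most $H$, with $\sum_{p\ni a}y(p)\le u_a$ for all arcs $a$. The *chain flow* on $p$ enters $p$ at rate $y(p)$ during $[0,H-\tau(p))$ and never waits. The sum of these chain flows is a temporally repeated flow with horizon $H$. Its value is $\sum_p y(p)(H-\tau(p))$.

At time $\theta\in[0,H]$, the chain flow on $p$ has $y(p)\min\{\theta,H-\theta,\tau(p),H-\tau(p)\}$ units under way. For unit costs, a temporally repeated flow $f$ therefore satisfies the formula of [1, Section 4]:

$$
c^{\max}(f)=\sum_p y(p)\min\{\tau(p),H-\tau(p)\}\le |f|. \tag{2}
$$

For $\theta\ge0$, define

$$
M(\theta)=\max\{\theta|x|-\tau(x): x\text{ is a feasible static flow}\}.
$$

This function is convex and non-decreasing, and $M(0)=0$. The following two theorems do not require integer data. For their continuous-time versions, see [6, 15].

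**Theorem 1** (Ford and Fulkerson [7]). *The maximum value of a flow over time with horizon $\theta$ is $M(\theta)$. It is attained by a temporally repeated flow, which for rational data can be computed in polynomial time.*

**Theorem 2** (Wilkinson [16], Minieka [14]). *For every $T$ there is a storage-free flow with horizon $T$ and value $M(T)$ with the following property. For each $\theta\in[0,T]$, exactly $M(\theta)$ units reach $t$ by time $\theta$, and exactly $M(T-\theta)$ units leave $s$ after time $\theta$.*

### 2.2 Problem statement and properties

An *instance* consists of a network, an integer horizon $T$, an integer demand $D$ with $0<D\le M(T)$, and an integer extension $\Delta\ge0$. We write $H=T+\Delta$.

Among the flows of value at least $D$, we denote the infimum of the peak cost by

- $\mathrm{OPT}(T)$ for all flows with horizon $T$,
- $\mathrm{OPT}^\circ(T)$ for storage-free flows with horizon $T$,
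- $\mathrm{TR}(H)$ for temporally repeated flows with horizon $H$.

Clearly, $\mathrm{OPT}(T)\le \mathrm{OPT}^\circ(T)\le \mathrm{TR}(T)$.

**Definition 4** (*Worst-case ratios*). For rational $\varepsilon>0$, let

$$
\rho(\varepsilon)=\sup\frac{\mathrm{TR}(T+\Delta)}{\mathrm{OPT}(T)},
\qquad
\sigma(\varepsilon)=\sup\frac{\mathrm{TR}(T+\Delta)}{\mathrm{TR}(T)}.
$$

The suprema range over all instances with $\Delta=\varepsilon T$ and a positive denominator. Restricting the first supremum to unit costs defines $\rho_1(\varepsilon)$. If, in addition, $\mathrm{OPT}$ is replaced by $\mathrm{OPT}^\circ$, we obtain $\rho_1^\circ(\varepsilon)$.

Our algorithms produce static flows, which we convert as follows.

**Lemma 3.** *Given a feasible static flow $x$, one can compute in polynomial time a temporally repeated flow with horizon $H$ that has value at least $H|x|-\tau(x)$ and peak cost at most $\sum_a c_a\tau_ax_a$. It uses at most $m$ paths, whose rates sum to at most $x_a$ on each arc $a$.*

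*Proof.* Decompose $x$ into at most $m$ paths and cycles. Discard the cycles and the paths longer than $H$, all of which contribute negatively to $H|x|-\tau(x)$, and repeat the remaining paths. The inflow rate of arc $a$ never exceeds $x_a$, so the arc never holds more than $\tau_ax_a$ units. ∎

**Remark 4.** We use two conventions in our examples.

1. We allow rational capacities, demands and costs. Scaling the capacities and the demand by one factor, and the costs by another, makes them integral and preserves all ratios.
2. We call the interval $[j,j+1)$ *step $j$*. Suppose that all rates are constant on each step and that every arc of positive cost has transit time one. Then $c(f,\cdot)$ is linear on each step, and $c(f,j+1)=\sum_a c_af_a(j)$. We call this number the *load* of step $j$. The peak cost is the largest load.

The simplest example is a single arc.

**Lemma 5.** *For all $T\ge2$ and $\Delta\ge0$, there is a unit-cost instance with one arc and $D=M(T)$ such that $\mathrm{TR}(T)=1$ and $\mathrm{TR}(T+\Delta)=\min\{1,(T-1)/(\Delta+1)\}$.*

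*Proof.* Take capacity one, transit time $T-1$ and $D=1$. With horizon $T+\Delta$, the required rate is $1/(\Delta+1)$. Both statements follow from (2). ∎

## 3 Arbitrary arc costs

We first give the algorithm and then show that its guarantee is essentially the best possible.

### 3.1 The upper bound

Consider the linear programme

$$
\min\Big\{\sum_{a}c_a\tau_ax_a:\ x\text{ is a feasible static flow},\ H|x|-\tau(x)\ge D\Big\}. \tag{P}
$$

This is the arc formulation of the programme used for long horizons in [1, Section 5]. We apply it to arbitrary instances. Its analysis rests on the following lemma, which does not involve the costs.

**Lemma 6.** *Let $f$ be a flow over time with horizon $T$ and arc totals $F$. Then there is a static flow $x$ with $H|x|-\tau(x)\ge|f|$ and*

$$
x_a\le\min\Big\{u_a,\frac{F_a}{\Delta+1}\Big\}\qquad\text{for all }a\in A.
$$

*Proof.* Replace each rate $f_a$ by its average on every step, and call the result $\bar f$. Since transit times are integral, the stored amounts do not change at integer times, and they are now linear in between. Hence $\bar f$ is a flow over time with horizon $T$ and value $|f|$.

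Next, average $\Delta+1$ delayed copies of $\bar f$:

$$
g_a(\theta)=\frac1{\Delta+1}\sum_{i=0}^{\Delta}\bar f_a(\theta-i)
=\frac1{\Delta+1}\int_{\lfloor\theta\rfloor-\Delta}^{\lfloor\theta\rfloor+1}f_a(\xi)\,d\xi .
$$

Then $g$ is a flow over time with horizon $H$ and value $|f|$. It respects the reduced capacities $\min\{u_a,F_a/(\Delta+1)\}$. Theorem 1, applied with these capacities, yields $x$. ∎

The paths of $x$ need not be paths used by $f$. This freedom is what allows extensions shorter than $T$.

**Theorem 7.** *For every instance, one can compute in polynomial time a temporally repeated flow with horizon $T+\Delta$, value at least $D$, at most $m$ paths, and peak cost at most*

$$
\frac{T-1}{\Delta+1}\cdot\mathrm{OPT}(T).
$$

*Proof.* Let $f$ be any flow with horizon $T$ and value at least $D$. Flow that enters arc $a$ in step $j$ is counted in $c(f,\theta)$ at exactly the integer times $j+1,\dots,j+\tau_a$. All of these lie in $\{1,\dots,T-1\}$. Hence

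$$
\sum_a c_a\tau_aF_a=\sum_{\theta=1}^{T-1}c(f,\theta)\le (T-1)\,c^{\max}(f).
$$

By Lemma 6, the optimal value of (P) is at most $\frac{T-1}{\Delta+1}c^{\max}(f)$. We solve (P) and apply Lemma 3. ∎

### 3.2 The lower bound

For Theorem 7 to be tight, the general flow must spread its cost evenly over the horizon. At the same time, every temporally repeated flow must incur all of its cost at one moment.

We achieve this with parallel gadgets, each containing a bottleneck arc. Flow can pay to reach the bottleneck earlier or to leave it later. A general flow pays only near the two ends of the period in which it uses the bottleneck. A chain flow that uses a paid route pays throughout.

**Theorem 8.** *For all integers $T\ge9$ and $\Delta\ge0$, there is an instance on a two-terminal series-parallel network with $D=M(T)$ such that*

$$
\mathrm{TR}(T+\Delta)\ \ge\ \frac{T-8}{\Delta+1}\cdot\mathrm{OPT}^\circ(T)\ >\ 0 .
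$$

*Proof.* Let $d=\Delta+1$. All instances below have $\mathrm{TR}(H)>0$, so $\mathrm{OPT}^\circ(T)>0$ by Theorem 7. If $T\le d+8$, the instance of Lemma 5 suffices. Otherwise, let $N\ge0$ be the integer with

$$
2N+d+9\le T\le 2N+d+10. \tag{3}
$$

*Capacities.* We define positive numbers $\nu_0,\dots,\nu_N$ by a renewal recursion (cf. [4, Chapter XIII]):

$$
\nu_0=\frac1d,\qquad \nu_k=\frac1d\sum_{i=(k-d)^+}^{k-1}\nu_i\quad(1\le k\le N).
$$

For $k\in\mathbb Z$, set

$$
L(k)=\sum_{0\le i\le\min\{k,N\}}\nu_i\,(d-k+i)^+ ,
$$

and let $\lambda_j=L(j-1)+L(T-3-j)$.

**Claim 1.** *We have $\lambda_j\le1$ for all $j$. Equality holds exactly for the $2(N+1)$ indices in $\{1,\dots,N+1\}\cup\{T-3-N,\dots,T-3\}$.*

*Proof.* We have $L(k)=0$ for $k<0$, and $L(0)=1$. For $1\le k\le N$, the recursion gives

$$
L(k)-L(k-1)=d\nu_k-\sum_{i=(k-d)^+}^{k-1}\nu_i=0 .
$$

For $r\ge0$ and $0\le e\le d$, we have $(e-r)^+\le e\,(1-r/d)^+$. Applying this to the terms of $L(N)=1$ gives $L(N+r)\le(1-r/d)^+$.

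The two arguments of $L$ in $\lambda_j$ sum to $T-4\ge 2N+d+5$. If one of them is at most $N$, the other contributes zero, and $\lambda_j$ is as claimed. Otherwise they equal $N+r$ and $N+r'$ with $r,r'\ge1$ and $r+r'>d$. Then $\lambda_j\le(1-r/d)^++(1-r'/d)^+<1$. ■

*The network.* For each $i\in\{0,\dots,N\}$, gadget $i$ consists of the following arcs, all of capacity $\nu_i$.

- A bottleneck $(v_i,w_i)$ has transit time $1$ and cost $0$.
- For each $g\in\{0,\dots,d\}$, *entry route $g$* leads from $s$ to $v_i$. It consists of an arc with transit time $1+i+d-g$ and cost $0$, followed by a *toll arc* with transit time $1$ and cost $g$.
- For each $h\in\{0,\dots,d\}$, *exit route $h$* leads from $w_i$ to $t$. It consists of a toll arc with transit time $1$ and cost $h$, followed by an arc with transit time $1+i+d-h$ and cost $0$.

The path through gadget $i$ with routes $g$ and $h$ has length $2i+2d+5-g-h$.

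Let $J=\{N+4,\dots,N+d+3\}$. By (3) and Claim 1, we have $\lambda_j<1$ for $j\in J$, so

$$
\mu=\frac1d\sum_{j\in J}(1-\lambda_j)>0 .
$$

We add a separate $s$-$t$ path, the *filler*, with $T-1$ arcs of transit time $1$ and capacity $\mu$. Its arc starting at distance $j$ from $s$ has cost $(1-\lambda_j)/\mu$ if $j\in J$, and cost $0$ otherwise. These costs sum to $d$.

The network is series-parallel. The shortest path in gadget $i$ has length $2i+5$, so the maximum flow value, which we take as the demand, is

$$
D=M(T)=\sum_{i=0}^N\nu_i(T-2i-5)+\mu .
$$

*A general flow.* We define a storage-free flow $f$. For each $i$ and each step $j\in\{i+2,\dots,T-i-4\}$, flow enters the bottleneck of gadget $i$ in step $j$ at rate $\nu_i$. It uses the routes

$$
g=(i+2+d-j)^+,\qquad h=(j+i+4+d-T)^+ .
$$

Both numbers are at most $d$. This flow leaves $s$ in step $j-(i+2+d-g)\ge0$ and reaches $t$ in step $j+i+3+d-h\le T-1$. Each arc of the gadget is entered at a fixed time offset from the bottleneck, so all capacities are respected.

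In addition, $f$ enters the filler in step $0$ at rate $\mu$. Thus $f$ has horizon $T$ and value $D$.

Toll arcs are entered one step before and one step after the bottleneck. In step $j$, the entry routes therefore contribute load $L(j-1)$, and the exit routes contribute $L(T-3-j)$. The filler contributes $1-\lambda_j$ if $j\in J$, and zero otherwise.

By Claim 1, we have $c^{\max}(f)=1$, and $2(N+1)+d$ steps have load one. Each gadget contributes $2\nu_i(1+\dots+d)$ to the sum of all loads, and the filler contributes $d\mu$. With (3), we obtain

$$
d(d+1)\sum_{i=0}^N\nu_i+d\mu\ \ge\ 2(N+1)+d\ \ge\ T-8. \tag{4}
$$

*Temporally repeated flows.* Consider the horizon $H=T+d-1$. A path $p$ through gadget $i$ with routes $g$ and $h$ satisfies

$$
H-\tau(p)=b_i+g+h,\qquad\text{where } b_i=T-d-2i-6>0 .
$$

For the filler, $H-\tau(p)=d$.

**Claim 2.** *Every chain flow with horizon $H$ enters all arcs of positive cost on its path during step $j^*=N+d+3$.*

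*Proof.* A chain flow on $p$ enters an arc starting at distance $\xi$ from $s$ in the steps $\xi,\dots,\xi+H-\tau(p)-1$.

In gadget $i$, the two toll arcs start at distances $1+i+d-g$ and $3+i+d-g$, both at most $j^*$. They are entered for the last time in steps $T-i-6+h$ and $T-i-4+h$. By (3), both are at least $j^*$.

The filler arc at distance $j\in J$ is entered in the steps $j,\dots,j+d-1$, which include $j^*$. ■

By Claim 2, a chain flow of rate $y$ in gadget $i$ contributes $y(g+h)$ to the load of step $j^*$. This is its value minus $yb_i$. A chain flow on the filler contributes exactly its value.

The rates in gadget $i$ sum to at most $\nu_i$. Hence every temporally repeated flow of value at least $D$ has peak cost at least

$$
D-\sum_{i=0}^N\nu_ib_i=(d+1)\sum_{i=0}^N\nu_i+\mu\ \ge\ \frac{T-8}{d},
$$

where the last inequality is (4). Since $\mathrm{OPT}^\circ(T)\le1$, the theorem follows. ∎

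Letting $T$ grow with $\Delta=\varepsilon T$ in Theorems 7 and 8 answers our question.

**Corollary 9.** *For every rational $\varepsilon>0$, we have $\rho(\varepsilon)=1/\varepsilon$.*

A long horizon makes the best temporally repeated flow easy to find [1]. A variant of the construction shows that it does not make this flow much better.

**Corollary 10.** *For $T\ge4\Delta+14$, there is a series-parallel instance in which all $s$-$t$ paths have length at most $T/2$ and*

$$
\frac{\mathrm{TR}(T+\Delta)}{\mathrm{OPT}^\circ(T)}\ge\frac{T-9}{\Delta+1}-4 .
$$

*Proof.* In the construction above, take $N=\lfloor T/2\rfloor-2d-5\ge0$ and $\nu_i=2/(d(d+1))$ for all $i$, and omit the filler. In the exit routes of gadget $i$, replace $i$ by $N-i$. Make the same replacement in the formula for $h$ and in the last step in which $f$ enters the bottleneck. Set $D=|f|$.

All paths now have length at most $N+2d+5\le T/2$. The load of $f$ in step $j$ is again $L(j-1)+L(T-3-j)$. Here $L\le1$, and $L(k)=0$ for $k\ge N+d$. Since $T-4\ge2(N+d)$, at most one of the two terms is positive, so $c^{\max}(f)\le1$.

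Gadget $i$ carries $\nu_i(T-N-5)$ units and has $b_i=T-d-N-6>0$. Claim 2 remains valid because $T-N-6\ge N+d+3$. As before,

$$
\mathrm{TR}(H)\ge(d+1)\sum_{i=0}^N\nu_i=\frac{2(N+1)}d\ge\frac{T-9}{d}-4. \qquad ∎
$$

## 4 Unit-cost networks

The gadgets of Section 3 use many different cost values. With unit costs, the ratio is still of order $1/\varepsilon$, but its exact form changes to the function $\varphi$ from (1).

**Theorem 11.** *For every rational $\varepsilon>0$,*

$$
\rho_1^\circ(\varepsilon)=\varphi(\varepsilon)
\qquad\text{and}\qquad
\varphi(\varepsilon)\le\rho_1(\varepsilon)\le\varphi(\varepsilon)+1 .
$$

*A temporally repeated flow meeting both upper bounds can be computed in polynomial time.*

We prove the upper bounds in Lemmas 12 and 13, and the main lower bound in Lemma 14. In these lemmas we divide all times, flow values and peak costs by $T$. Thus $T=1$ and $H=1+\varepsilon$.

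For $z>\varepsilon$, define

$$
\psi(z)=\begin{cases}\dfrac2z-\dfrac{1-\varepsilon}{z-\varepsilon},& z<1,\\[2ex] \dfrac1z,& z\ge1.\end{cases}
$$

Suppose that $\varepsilon<1$. Differentiation shows that the first expression increases up to

$$
z^*=\frac{\varepsilon}{1-\sqrt{(1-\varepsilon)/2}}
$$

and decreases afterwards. Its value is $(\sqrt2-\sqrt{1-\varepsilon})^2/\varepsilon$ at $z^*$, and it is $1$ at $z=1$. Moreover, $z^*\le1$ if and only if $\varepsilon\le1/2$. Consequently, for all $\varepsilon>0$,

$$
\varphi(\varepsilon)=\max\Big\{\min\{1,1/\varepsilon\},\ \frac2{1+2\varepsilon},\ \sup_{\varepsilon<z<1}\psi(z)\Big\}, \tag{5}
$$

where the last term is omitted if $\varepsilon\ge1$.

### 4.1 The upper bound

We have two estimates for the peak cost of a temporally repeated flow: $\tau(x)$ from Lemma 3, and the flow value from (2). The algorithm combines them in a linear programme over a static flow $x$ and a scalar $\alpha$:

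$$
\begin{aligned}
R=\min\quad&\tau(x)+\alpha M(H)\\
\text{s.t.}\quad&H|x|-\tau(x)+\alpha M(H)\ge D,\\
&0\le x\le(1-\alpha)u,\qquad 0\le\alpha\le1 .
\end{aligned}
\tag{U}
$$

Given an optimal solution, we apply Lemma 3 to $x$ and add $\alpha$ times a maximum temporally repeated flow with horizon $H$. The sum is temporally repeated and respects the capacities. It has value at least $D$ and peak cost at most $R$. It remains to bound $R$.

**Lemma 12.** *There are numbers $z>\varepsilon$ and $E>0$ such that, with $\beta=H/(1+z)$,*

1. *$M(\theta)\le\theta(D-E)$ for all $\theta\in[0,\beta]$, and*
2. *$R\le\psi(z)E$.*

*Proof.* Programme (U) is feasible because $M(H)\ge D$. We have $R>0$ because $D$ and all transit times are positive.

By linear programming duality, there is a multiplier $\kappa\ge0$ such that

$$
\tau(x)+\alpha M(H)-\kappa\big(H|x|-\tau(x)+\alpha M(H)-D\big)\ge R
$$

for all pairs $(x,\alpha)$ that satisfy the last line of (U). The pair $(0,0)$ gives $\kappa D\ge R$, so $\kappa>0$. Put

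$$
z=1/\kappa,\qquad B=D-zR,\qquad E=D-B/H .
$$

Then $0\le B<D$ and $E>0$. Taking first $\alpha=0$ with arbitrary feasible $x$, and then $\alpha=1$ with $x=0$, gives

$$
(1+z)M(\beta)\le B,\qquad (1-z)M(H)\le B. \tag{6}
$$

The first inequality says that $M(\beta)\le\beta B/H=\beta(D-E)$. Statement 1 follows by convexity. If $\beta\ge1$, it would imply $D\le M(1)\le D-E$. Hence $\beta<1$, that is, $z>\varepsilon$.

For statement 2, note that

$$
\frac RE=\frac1z\cdot\frac{D-B}{D-B/H}, \tag{7}
$$

and that the right-hand side is decreasing in $B$. If $z\ge1$, we use $B\ge0$ and obtain $R/E\le1/z$.

If $z<1$, we write $1$ as a convex combination of $\beta$ and $H$. Convexity and (6) yield

$$
D\le M(1)\le\frac{\varepsilon(1+z)}{Hz}M(\beta)+\frac{z-\varepsilon}{Hz}M(H)\le\frac{1-\varepsilon}{H(1-z)}\,B .
$$

Substituting this lower bound on $B$ into (7) gives

$$
\frac RE\le\frac{zH-2\varepsilon}{z(z-\varepsilon)}=\psi(z). \qquad ∎
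$$

Statement 1 says that short trips cannot deliver the whole demand. We use it to bound the peak cost of any flow from below in terms of $E$.

**Lemma 13.** *Let $f$ be a flow with horizon $1$, value at least $D$ and peak cost $P$. Then $R\le(\varphi(\varepsilon)+1)P$. If $f$ is storage-free, then $R\le\varphi(\varepsilon)P$.*

*Proof.* Take $z$, $E$ and $\beta<1$ from Lemma 12.

*Storage-free flows.* Split the flow reaching each node in proportion to the current outflow rates. As transit times are positive, this writes $f$ as a sum of flows over time along finitely many $s$-$t$ walks.

Let $k=\lceil1/\beta\rceil\ge2$, and divide $[0,1]$ into $k$ equal intervals. By Theorem 1, at most $M(1/k)$ units both depart and arrive within any one interval. All other flow is under way at one of the $k-1$ division points. Hence

$$
D\le kM(1/k)+(k-1)P\le D-E+(k-1)P .
$$

With $j=k-1$, we obtain $R\le j\psi(z)P$. The choice of $k$ gives $j<(1+z)/H$. We distinguish three cases.

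- If $z<1$, then $j=1$ and $j\psi(z)=\psi(z)$.
- If $z\ge1$ and $j=1$, then $j\psi(z)=1/z\le\min\{1,1/\varepsilon\}$.
- If $z\ge1$ and $j\ge2$, then $j\psi(z)=j/z\le j/(jH-1)\le2/(1+2\varepsilon)$.

By (5), we have $R\le\varphi(\varepsilon)P$ in each case.

*Arbitrary flows.* Since the horizon is $1$, the arc totals $F$ form a feasible static flow. Moreover, $\tau(F)=\int_0^1c(f,\theta)\,d\theta\le P$. Therefore

$$
\beta D-P\le\beta|F|-\tau(F)\le M(\beta)\le\beta(D-E).
$$

It follows that $E\le P/\beta$, and so $R\le(1+z)\psi(z)P/H$.

We have $\psi(z)\le\varphi(\varepsilon)$ by (5). We also have $z\psi(z)\le H$: this is clear for $z\geq1$, and for $z<1$ it follows from $z/(z-\varepsilon)\ge1$. Thus $R\le(\varphi(\varepsilon)+1)P$. ∎

### 4.2 The lower bound

Both inequalities in (6) should now be tight. We build a network with some very short paths, together with a maximum flow whose paths all have length $H/2$ and block the short ones. The layout uses the wrap-around rule of McNaughton [12].

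**Lemma 14.** *For every rational $z$ with $\varepsilon<z<1$, we have $\rho_1^\circ(\varepsilon)\ge\psi(z)$.*

*Proof.* Let $\beta=H/(1+z)<1$. Choose positive integers $n$ and $q$ with $n/q=(1-z)/2$, so that $2n<q$. We first allow zero transit times and remove them at the end. All capacities are one.

*The network.* Take $nq$ node-disjoint *track arcs* $e_{l,i}$, with *line* $l\in\{1,\dots,n\}$ and *position* $i\in\{1,\dots,q\}$. Join $s,e_{l,1},\dots,e_{l,q},t$ in this order by connecting arcs, so that each line becomes an $s$-$t$ path.

List the track arcs line by line, and cut the list into $q$ groups of $n$ consecutive arcs. A group either lies within one line or is *split* into a final piece of some line $l$ and an initial piece of line $l+1$. We add the following arcs.

- For an unsplit group, add an arc from $s$ to the tail of its first track arc, and an arc from the head of its last track arc to $t$, unless these already exist.
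- For a split group, add an arc from the end of its initial piece to the start of its final piece.

Each group now has an $s$-$t$ path whose track arcs are exactly those of the group. These $q$ paths are arc-disjoint.

Give $s$ level $0$ and $t$ level $q$. Give the tail and the head of $e_{l,i}$ the levels $i-1$ and $i$. No arc lowers the level. Track arcs have transit time zero, and every other arc has transit time $\beta/q$ times its increase in level. An $s$-$t$ path $p$ with $r(p)$ track arcs thus has length

$$
\tau(p)=\beta\big(1-r(p)/q\big).
$$

**Claim.** *Every $s$-$t$ path satisfies $r(p)\ge n$.*

*Proof.* A path can leave a line only at the end of an unsplit group or of a piece. Its first track arc is the first arc of an unsplit group or of an initial piece. In the former case, it traverses the whole group.

In the latter case, it traverses the initial piece. It then either jumps to the final piece of the same group and traverses it, or continues along its line into the next group. That group is unsplit because $2n<q$, so the path traverses all of it. ■

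*General flows.* The capacities of the track arcs give $\sum_py(p)r(p)\le nq$ for all feasible path rates $y$. By the claim, $\sum_py(p)\le q$. Hence

$$
\sum_py(p)(1-\tau(p))\le(1-\beta)q+\beta n=\frac{q(1-\varepsilon)}2,
$$

with equality for the $q$ group paths. We set $D=M(1)=q(1-\varepsilon)/2$.

The $n$ lines have length zero, so $M(1/2)\ge n/2$. At time $\theta$, the flow of Theorem 2 has $M(1)-M(\theta)-M(1-\theta)$ units under way. By convexity,

$$
\mathrm{OPT}^\circ(1)\le M(1)-2M(1/2)\le D-n=\frac{q(z-\varepsilon)}2. \tag{8}
$$

*Temporally repeated flows.* By the claim, every path has length at most $\beta(1-n/q)=H/2$. Thus

$$
H-\tau(p)-z\min\{\tau(p),H-\tau(p)\}=H-(1+z)\tau(p)=\frac{H\,r(p)}q. \tag{9}
$$

Multiply by $y(p)$, sum over all paths and use (2). Every temporally repeated flow $f$ with horizon $H$ satisfies $|f|-z\,c^{\max}(f)\le Hn$. Therefore

$$
\mathrm{TR}(H)\ge\frac{D-Hn}z=\frac{q(zH-2\varepsilon)}{2z}. \tag{10}
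$$

The quotient of the bounds (10) and (8) is $\psi(z)$.

*Positive integer transit times.* Add $1/K$ to every transit time, and again take $D=M(1)$. The values $M(1)$ and $M(1/2)$, and the left-hand side of (9), change by $O(1/K)$. The total rate remains at most $q$. Hence (8) and (10) hold up to errors of $O(1/K)$.

Let $K$ be a common multiple of the denominators of $\varepsilon$ and $\beta/q$. Multiplying all times by $K$ gives an integer instance with $T=K$ and $\Delta=\varepsilon K$. Letting $K\to\infty$ completes the proof. ∎

*Proof of Theorem 11.* Programme (U) and Lemma 13 give the algorithm and both upper bounds. Since $\rho_1\ge\rho_1^\circ$, it remains to show that $\rho_1^\circ(\varepsilon)$ is at least each term in (5). Lemma 5 gives the first term as $T\to\infty$, and Lemma 14 gives the third.

For the second term, take a single arc of capacity one and transit time $\tau=\lfloor(T-1)/2\rfloor$, with $D=2$. Sending one unit in step $0$ and one in step $\tau$ gives peak cost one. A temporally repeated flow with horizon $T+\Delta$ needs rate $2/(T+\Delta-\tau)$. By (2), its peak cost is at least $2\tau/(T+\Delta-\tau)$, which tends to $2/(1+2\varepsilon)$. ∎

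## 5 When more time hurts

A flow with horizon $T$ is also a flow with any larger horizon, so $\mathrm{OPT}$ is non-increasing. This argument does not apply to $\mathrm{TR}$, because a chain flow runs for as long as the horizon permits. In fact, $\mathrm{TR}$ can increase, and we determine by how much.

**Theorem 15.** *For every rational $\varepsilon>0$,*

$$
\sigma(\varepsilon)=\begin{cases}\dfrac{3-\varepsilon}{1+\varepsilon},&\varepsilon<1,\\[2ex] \dfrac1\varepsilon,&\varepsilon\ge1.\end{cases}
$$

*Proof.* For $\varepsilon\ge1$, the statement follows from Theorem 7 and Lemma 5. So let $0<\Delta<T$.

*Upper bound.* Let $f$ be temporally repeated with horizon $T$ and rates $y$, and write $w_p=T-\tau(p)$. Define a temporally repeated flow $f'$ with horizon $T+\Delta$ by

$$
y'(p)=\frac{w_p}{w_p+\Delta}\,y(p).
$$

It respects the capacities and has the same value as $f$.

Let $\gamma_p(\xi)$ be the cost of the arc of $p$ at distance $\xi$ from $s$. Flow is present at that point during the interval $I_{p,\xi}=[\xi,\xi+w_p]\subseteq[0,T]$. Hence

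$$
c(f,\eta)=\sum_py(p)\int_0^{\tau(p)}\gamma_p(\xi)\,\mathbf 1[\eta\in I_{p,\xi}]\,d\xi .
$$

Under $f'$, each interval is extended to the right by $\Delta$. Fix a time $\theta$ and let $W=[\theta-\Delta,\theta]$. Then

$$
c(f',\theta)=\sum_py(p)\int_0^{\tau(p)}\gamma_p(\xi)\,\frac{w_p}{w_p+\Delta}\,\mathbf 1[I_{p,\xi}\cap W\ne\emptyset]\,d\xi .
$$

We compare the two expressions by means of the weight function

$$
\omega(\eta)=\frac{\Delta}{(\Delta+\operatorname{dist}(\eta,W))^2}.
$$

Let $I$ be an interval of length $w$ that meets $W$. A common point divides $I$ into parts of lengths $w_1$ and $w_2$, and

$$
\int_I\omega\ \ge\ \frac{w_1}{w_1+\Delta}+\frac{w_2}{w_2+\Delta}\ \ge\ \frac{w}{w+\Delta}.
$$

Exchanging the order of integration now gives

$$
c(f',\theta)\le\int_0^T\omega(\eta)\,c(f,\eta)\,d\eta\le c^{\max}(f)\int_0^T\omega(\eta)\,d\eta .
$$

The function $\omega$ is symmetric about the midpoint of $W$ and non-increasing away from it. Its integral over an interval of length $T$ is therefore largest when the interval is centred there. Thus

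$$
\int_0^T\omega\le1+2\cdot\frac{(T-\Delta)/2}{(T-\Delta)/2+\Delta}=\frac{3-\varepsilon}{1+\varepsilon}.
$$

*Lower bound.* Let $T-\Delta-2=2w$ for a positive integer $w$. Partition the steps $1,\dots,T-3$ into consecutive blocks: one block of size $w$, then $\Delta-1$ blocks of size one, and another block of size $w$.

For a block with first step $\xi$ and size $\ell$, create a separate $s$-$t$ path of three arcs. Their transit times are $\xi$, $1$ and $T-\ell-\xi-1\ge1$. Their costs are $0$, $\ell+\Delta$ and $0$. All three have capacity $1/(\ell+\Delta)$.

With horizon $T$, the chain flow on this path enters the middle arc exactly in the steps of its block. Using all paths at full capacity therefore gives peak cost one and value

$$
D=\frac{2w}{w+\Delta}+\frac{\Delta-1}{\Delta+1}.
$$

With horizon $T+\Delta$, each block is extended by $\Delta$ steps, and all extended blocks contain step $w+\Delta$. A chain flow of rate $y$ contributes $y(\ell+\Delta)$ to the load of this step, which is exactly its value.

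Hence $\mathrm{TR}(T+\Delta)\ge D$, whereas $0<\mathrm{TR}(T)\le1$. As $T\to\infty$ with $\Delta=\varepsilon T$, the value $D$ tends to $(3-\varepsilon)/(1+\varepsilon)$. ∎

## 6 Conclusion and outlook

For fractional flows, the peak cost lost by temporal repetition is, in the worst case, inversely proportional to the permitted delay. An extension by $\varepsilon T$ gives the exact ratio $1/\varepsilon$, and one static linear programme achieves it. Doubling the horizon is the smallest relative extension that always matches the best general flow. It is also the smallest positive one that never makes the best temporally repeated flow worse. With unit costs, half the horizon suffices to match every storage-free flow.

Several questions remain. For unit costs and flows with storage, our bounds differ by an additive one, and the exact ratio for $\varepsilon<1$ is open. The gadgets of Theorem 8 rely on saturated bottlenecks, so it is natural to ask how the ratio falls if the temporally repeated flow also receives extra capacity. Finally, Lemma 6 depends on the theorem of Ford and Fulkerson for a single source and sink. Short extensions with several terminals or commodities will need a different argument.

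## References

[1] M. Anapolska, E. Ahrens, C. Büsing, F. Engelhardt, T. Gersing, C. Mathwieser, S. Schmitz, and S. Wrede. Minimum-peak-cost flows over time. arXiv:2507.09688, 2025.

[2] S. Chen, S. Chen, S. Gao, Z. Jiang, D. Ma, and W. Yang. Generalized flows over time: Complexity, structure and algorithm. arXiv:2611.02481, 2026.

[3] D. Dressler and M. Skutella. An FPTAS for flows over time with aggregate arc capacities. In *Workshop on Approximation and Online Algorithms (WAOA)*, 2010.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume I. Wiley, third edition, 1968.

[5] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36(6):1600–1630, 2007.

[6] L. Fleischer and É. Tardos. Efficient continuous-time dynamic network flow algorithms. *Operations Research Letters*, 23(3–5):71–80, 1998.

[7] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6(3):419–433, 1958.

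[8] C. Gottschalk, A. M. C. A. Koster, F. Liers, B. Peis, D. Schmand, and A. Wierz. Robust flows over time: models and complexity results. *Mathematical Programming*, 171(1–2):55–85, 2018.

[9] N. Kamiyama. Hardness of the bounded-cost dynamic flow problem in a fixed graph. arXiv:2612.05707, 2026.

[10] B. Klinz and G. J. Woeginger. Minimum-cost dynamic flows: The series-parallel case. *Networks*, 43(3):153–162, 2004.

[11] E. Köhler and M. Skutella. Flows over time with load-dependent transit times. *SIAM Journal on Optimization*, 15(4):1185–1202, 2005.

[12] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1):1–12, 1959.

[13] V. Melkonian. Flows in dynamic networks with aggregate arc capacities. *Information Processing Letters*, 101(1):30–35, 2007.

[14] E. Minieka. Maximal, lexicographic, and dynamic network flows. *Operations Research*, 21(2):517–527, 1973.

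[15] M. Skutella. An introduction to network flows over time. In *Research Trends in Combinatorial Optimization*, pages 451–482. Springer, 2009.

[16] W. L. Wilkinson. An algorithm for universal maximal dynamic flows in a network. *Operations Research*, 19(7):1602–1612, 1971.
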